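\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}

\newcommand{\C}{{\mathbb C}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\dd}{{\mathrm d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Convergence of the confined Ginibre point process]{A short proof of the convergence of the confined Ginibre point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Ginibre point process has infinitely many points, and has to be modified before it can be simulated. Decreusefond, Flint and Vergne proposed a determinantal process with exactly $N$ points in the centered disc of radius $\sqrt N$. They showed that its kernel converges to the Ginibre kernel uniformly on compact sets, and that the processes converge weakly. We give a short elementary proof of this theorem. Pairing the terms of a Poisson distribution shows that the two kernels differ by at most $(1+|zw|)/(\pi N)$, for every $N\ge1$ and all $z,w$ in the disc.
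\end{abstract}

\maketitle

\section{Introduction}

Determinantal point processes, which go back to Macchi \cite{Ma}, describe random configurations of mutually repelling particles; their general theory is set out in \cite{ST,So}. The basic planar example is the Ginibre process \cite{Gi}, the limit of the spectra of large matrices with independent standard complex Gaussian entries. A computer can only produce finitely many points, and applications often prescribe both their number and the region they occupy. For this reason Decreusefond, Flint and Vergne \cite{DFV,DFV2} keep the first $N$ eigenfunctions of the Ginibre kernel $K$, restrict them to the disc of radius $\sqrt N$, and normalize them again. The result is a projection kernel $\tilde K^N$, whose process can be sampled by the algorithm of \cite{HKPV}. The construction is justified by \cite[Theorem 4.1]{DFV}: $\tilde K^N$ tends to $K$ uniformly on compact sets, and the associated processes converge weakly.

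The difficulty in this theorem is that the normalizing constants, which are incomplete gamma functions, appear in the denominators. The proof in \cite{DFV} splits the error into three sums and treats them by limit arguments, with a summable majorant obtained from the central limit theorem. Weak convergence is then quoted from \cite[Proposition 3.10]{ST}. The same kernel is known in random matrix theory as the hard edge Ginibre kernel. Ameur, Kang and Makarov \cite[Section 2.3]{AKM} analyze it at the boundary of the disc, by writing the constants as Poisson tails and using the normal approximation. Other conditioned Ginibre ensembles are studied in \cite{Ko} through asymptotics of the incomplete gamma function.

In this note one inequality replaces the asymptotic analysis of the kernel. The $n$-th term of the series for $\tilde K^N$ is the $n$-th term of the series for $K$ multiplied by a number $c_n$, and we show that
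\[
|c_n-1|\le\frac{n+1}{N}\qquad\text{for all } n\ge0,\ N\ge1 .
\]
This accounts for the truncation and the normalization at once. Summing over $n$ gives an error bound on the whole disc, with no splitting of the series, no central limit theorem and no interchange of limits.

The ingredients are classical. The Poisson form of the constants is the one used in \cite{AKM}. Comparing terms placed symmetrically about a point is a familiar way to locate the median of a discrete law, and for $n=N-1$ our inequality is a well-known fact about the Poisson median (see \cite{Ch}). The passage from kernels to processes is the standard argument with Hadamard's inequality (compare \cite{ST} and \cite[Section 3.4]{AGZ}); we write it out, so that no convergence theorem for determinantal processes is assumed. What we add is the use of the weight $(n+1)/N$, which reduces the comparison of the kernels to an exponential series.

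Section~\ref{sec:notations} fixes the notation. Section~\ref{sec:ginibre} defines the two kernels, proves the inequality and deduces the theorem.

\section{Notations and general results}
\label{sec:notations}

\subsection{Point processes}

We write $\ell$ for the Lebesgue measure on $\C$, and $\B_R$ for the closed disc with center $0$ and radius $R$. A point process is a probability measure $\nu$ on the space $\X$ of locally finite subsets of $\C$, equipped with the vague topology. Its correlation functions $\rho_k$, when they exist, are defined by
\begin{equation}
\label{eq:correlation}
\int_\X\ \sum_{\{z_1,\dots,z_k\}\subset\xi}h(z_1,\dots,z_k)\,\nu(\dd\xi)
=\frac1{k!}\int_{\C^k}h\,\rho_k\,\dd\ell^{\otimes k}
\end{equation}
for symmetric measurable $h\ge0$, where the sum runs over the $k$-element subsets of $\xi$. Its Laplace transform is
\[
\mathrm L_\nu(f)=\int_\X e^{-\sum_{z\in\xi}f(z)}\,\nu(\dd\xi).
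\]
We use the usual criterion for weak convergence \cite[Theorem 4.11]{Ka}: if $\nu_N$ and $\nu$ are point processes and $\mathrm L_{\nu_N}(f)\to\mathrm L_\nu(f)$ for every continuous, compactly supported $f\ge0$, then $\nu_N\to\nu$ weakly.

\subsection{Determinantal processes}

A point process is determinantal with kernel $T$ if
\[
\rho_k(z_1,\dots,z_k)=\det\big(T(z_i,z_j)\big)_{1\le i,j\le k},\qquad k\ge1.
\]
Such a process exists and is unique when $T$ is the kernel of a locally trace-class orthogonal projection of $L^2(\C,\ell)$ \cite{Ma,So}. Both kernels below have the form $T(z,w)=\sum_n\psi_n(z)\overline{\psi_n(w)}$ with $(\psi_n)$ orthonormal. The matrices $(T(z_i,z_j))$ are then positive semidefinite, and Hadamard's inequality gives
\begin{equation}
\label{eq:hadamard}
0\le\rho_k(z_1,\dots,z_k)\le\prod_{i=1}^kT(z_i,z_i).
\end{equation}

\section{Approximation of the Ginibre point process}
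\label{sec:ginibre}

\subsection{Definition and properties}

For $n\ge0$, let $\phi_n(z)=z^ne^{-|z|^2/2}/\sqrt{\pi n!}$. The Ginibre process $\mu$ is the determinantal process with kernel
\[
K(z,w)=\sum_{n\ge0}\phi_n(z)\overline{\phi_n(w)}
=\frac1\pi e^{z\bar w-(|z|^2+|w|^2)/2}.
\]
In particular $K(z,z)=1/\pi$. Integration in polar coordinates shows that the $\phi_n$ are orthonormal on $\C$ and orthogonal on every centered disc. For an integer $N\ge1$, their squared norms on $\B_{\sqrt N}$ are
\begin{equation}
\label{eq:lambda}
\lambda_n=\frac1{n!}\int_0^Nt^ne^{-t}\,\dd t=\sum_{k>n}p_k,
\qquad\text{where } p_k=e^{-N}\frac{N^k}{k!},
\end{equation}
by repeated integration by parts. The dependence on $N$ is left implicit.

\subsection{Truncated Ginibre process on a compact subset}

The kernel of \cite{DFV} is the projection onto the $N$ orthonormal functions $\lambda_n^{-1/2}\phi_n1_{\B_{\sqrt N}}$, $0\le n<N$. Thus it vanishes outside $\B_{\sqrt N}\times\B_{\sqrt N}$, and for $z,w\in\B_{\sqrt N}$,
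\[
\tilde K^N(z,w)=\sum_{n\ge0}c_n\,\phi_n(z)\overline{\phi_n(w)},
\qquad
c_n=\begin{cases}1/\lambda_n&\text{if } n<N,\\ 0&\text{if } n\ge N.\end{cases}
\]
Let $\tilde\mu^N$ be the determinantal process with this kernel.

\begin{prop}
\label{prop:pairing}
For all integers $N\ge1$ and $n\ge0$, we have $|c_n-1|\le(n+1)/N$.
\end{prop}

\begin{proof}
If $n\ge N$, the left side is $1$ and the claim is clear. Suppose that $n<N$. For $0\le j\le n$, the inequality of arithmetic and geometric means gives
\[
\frac{p_{n-j}}{p_{n+1+j}}=\prod_{i=-j}^{j}\frac{n+1+i}{N}
\le\Big(\frac{n+1}{N}\Big)^{2j+1}\le\frac{n+1}{N}.
\]
Hence, by \eqref{eq:lambda},
\[
0\le1-\lambda_n=\sum_{j=0}^np_{n-j}
\le\frac{n+1}{N}\sum_{j=0}^np_{n+1+j}\le\frac{n+1}{N}\,\lambda_n .
\]
Divide by $\lambda_n$.
\end{proof}

We can now prove \cite[Theorem 4.1]{DFV}, together with an explicit bound.

\begin{thm}
\label{thm:convergence}
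For every $N\ge1$ and all $z,w\in\B_{\sqrt N}$,
\begin{equation}
\label{eq:bound}
|\tilde K^N(z,w)-K(z,w)|\le\frac{1+|zw|}{\pi N}.
\end{equation}
As $N\to\infty$, $\tilde K^N$ converges to $K$ uniformly on compact subsets of $\C^2$, and $\tilde\mu^N$ converges weakly to $\mu$.
\end{thm}

\begin{proof}
Put $r=|zw|$. Since $|z|^2+|w|^2\ge2r$, we have $|\phi_n(z)\phi_n(w)|\le e^{-r}r^n/(\pi n!)$. Proposition~\ref{prop:pairing} then yields
\[
|\tilde K^N(z,w)-K(z,w)|\le\frac{e^{-r}}{\pi N}\sum_{n\ge0}(n+1)\frac{r^n}{n!}=\frac{1+r}{\pi N}.
\]
This is \eqref{eq:bound}. On $\B_R\times\B_R$ the error is therefore at most $(1+R^2)/(\pi N)$ once $N\ge R^2$, which proves uniform convergence on compact sets.

For weak convergence, let $f\ge0$ be continuous with support in $\B_R$, and take $N\ge1+R^2$. On $\B_R$, both $K(z,z)$ and $\tilde K^N(z,z)$ are at most $2/\pi<1$. By \eqref{eq:hadamard}, the correlation functions $\rho_k$ of $\mu$ and $\rho_k^N$ of $\tilde\mu^N$ lie in $[0,1]$ on $\B_R^k$. Set $g=e^{-f}-1$, so that $|g|\le1_{\B_R}$. Expanding $\prod_{z\in\xi}(1+g(z))$ and applying \eqref{eq:correlation}, we obtain
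\[
\mathrm L_{\tilde\mu^N}(f)=1+\sum_{k\ge1}\frac1{k!}\int_{\B_R^k}g(z_1)\cdots g(z_k)\,\rho_k^N(z_1,\dots,z_k)\,\dd\ell^{\otimes k},
\]
and the same formula for $\mathrm L_\mu(f)$ with $\rho_k$. All the integrands are bounded by $1$ in modulus, and $\sum_k(\pi R^2)^k/k!<\infty$. This justifies the expansion and allows dominated convergence. Since the kernels converge, $\rho_k^N\to\rho_k$ pointwise. Hence $\mathrm L_{\tilde\mu^N}(f)\to\mathrm L_\mu(f)$, and $\tilde\mu^N\to\mu$ weakly.
\end{proof}

\begin{rem}
The bound \eqref{eq:bound} is not meant to be sharp on a fixed compact set. At $z=w=0$, for instance, the error is exactly $1/(\pi(e^N-1))$.
\end{rem}

\end{document}
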